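\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline{s}}

\title{A Critical Volatility for the Shape of the Optimal Selling Boundary under Capital Gains Taxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the shape of the optimal selling boundary in the model of K\"uhn, Surya, and Ulbricht, in which a risk neutral investor sells a Black-Scholes stock once before a finite maturity and pays a linear tax on the gain. We treat the nontrivial case, where the tax rate and the volatility $\sigma$ are positive and the expected return $\mu$ exceeds the after-tax interest rate $\rho>0$. The boundary is then strictly convex in time. Its logarithm is convex for every maturity if and only if $\mu\le 2\rho$ or $\sigma\ge\sqrt{2(\mu-\rho)}+\sqrt{2(\mu-2\rho)}$. Otherwise the logarithm, as a function of the remaining time, has exactly one inflection point. In particular, log-convexity holds for all stocks that underperform the bank account and all maturities if and only if the tax rate is at most one half.
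\end{abstract}

\section{Introduction}

A tax that is due only on realized gains gives the owner of a stock a reason to keep it even when a better investment is available. This reason weakens as the end of her investment horizon approaches, since less interest can be earned on the deferred tax. The price below which she should sell therefore rises over time. The subject of this paper is the rate at which it rises.

Constantinides~\cite{Con} values the right to time tax payments in continuous time. Ben Tahar, Soner, and Touzi~\cite{BST} and Cai, Chen, and Dai~\cite{CCD} study portfolio choice with the average tax basis. Dai et al.~\cite{DLLY} examine tax timing under transaction costs, and Dimitrov and K\"uhn~\cite{DK} give conditions for the existence of optimal strategies in discrete time with a limited use of losses. K\"uhn, Surya, and Ulbricht~\cite{KSU} isolate the decision to sell a single stock before a fixed maturity. They show that the stock is sold when its price falls to a continuous increasing boundary $b$, that $b$ decreases with the volatility $\sigma$, and that $b$ is explicit for $\sigma=0$.

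Their explicit formula contains a trichotomy which seems to have gone unnoticed. Let $\mu$ be the expected return of the stock and $\rho$ the after-tax interest rate, with $\mu>\rho>0$. For $\sigma=0$, the growth rate $b'/b$ increases over time if $\mu<2\rho$, is constant if $\mu=2\rho$, and decreases if $\mu>2\rho$. This growth rate does not depend on the purchasing price. It is the rate at which the stock has to appreciate to keep a holder on the boundary indifferent. What becomes of the trichotomy when the stock is risky?

We answer this question for all $\sigma>0$ and all tax rates in $(0,1)$ (Theorem~\ref{main}). For $\mu\le2\rho$, the growth rate increases. For $\mu>2\rho$, there is an explicit critical volatility. At or above it, the growth rate again increases, so that the behavior for $\sigma=0$ is reversed at every horizon. Below it, and for a sufficiently distant maturity, the growth rate first decreases and then increases. The boundary itself is strictly convex in all these cases.

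The closest results we know concern the American put. Ekstr\"om~\cite{Eks} and Chen et al.~\cite{CCJZ} prove convexity of its exercise boundary in the absence of dividends, building on work of Friedman and Jensen~\cite{FJ} on the Stefan problem. The preprint of Liu~\cite{Liu} treats dividend rates that lie at least $\sigma^2/2$ below the interest rate. Chen, Cheng, and Chadam~\cite{CCC} show that convexity fails if the dividend rate slightly exceeds the interest rate. These results do not cover the tax problem. As for the put with dividends, its running payoff depends on the price. In addition, the stock grows faster than the discount rate, so there is no finite perpetual problem.

Our proof counts sign changes of solutions of a parabolic equation, an idea that goes back to Sturm, see Angenent~\cite{Ang}. We implement it with the path switching argument of Karlin and McGregor~\cite{KM}; see Fomin~\cite{Fom} for total positivity of hitting distributions. The step specific to the present problem is the choice of the solution. We use a second order derivative of the value function whose values on the free boundary are a positive multiple of a square, so that their sign is known in advance.

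Section~\ref{sec:results} recalls the model and states the results. Section~\ref{sec:method} introduces the auxiliary solutions, and Section~\ref{sec:proofs} contains the proofs.

\section{Formulation of the Stopping Problem and Main Results}\label{sec:results}

Let $B$ be a standard Brownian motion, and let the stock price satisfy $dX_t=\mu X_t\,dt+\sigma X_t\,dB_t$. The stock was bought at the price $P_0>0$, the tax rate is $\alpha$, the interest rate is $r$, and the maturity is $T$. Put $\rho:=(1-\alpha)r$ and $\delta:=\mu-\rho$. Unless stated otherwise, we assume
\begin{equation}\label{standing}
\alpha\in(0,1),\qquad r>0,\qquad \sigma>0,\qquad \delta>0.
\end{equation}
For $\alpha=0$ or $\delta\le0$, the optimal rule is trivial \cite[Theorem~2.2]{KSU}. A sale at time $t$ and price $x$ leads to the terminal wealth
\[
G(t,x)=\big[(1-\alpha)x+\alpha P_0\big]e^{\rho(T-t)}.
\]
The value function is $V(t,x):=\sup_\tau\E[G(\tau,X_\tau)\mid X_t=x]$, where $\tau$ runs through the stopping times with values in $[t,T]$.

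We use the following facts from \cite[Proposition~2.1, Theorem~2.2, and Section~4.2]{KSU}. The function $V$ is continuous. There is a continuous nondecreasing function $b:[0,T)\to(0,\infty)$ with $b(T-)=f:=\alpha rP_0/\delta$ such that $V(t,x)=G(t,x)$ if and only if $x\le b(t)$. It is optimal to sell at the first time with $X_t\le b(t)$, or at $T$ if there is no such time. Above the boundary, $V$ is a classical solution of $V_t+\mu xV_x+\frac12\sigma^2x^2V_{xx}=0$. On the boundary, the smooth fit condition $V_x=G_x$ holds.

\begin{prop}\label{smooth}
The boundary $b$ is infinitely differentiable on $[0,T)$, and $b'>0$.
\end{prop}

The proof follows classical lines, cf.\ Friedman~\cite{Fri} and \cite{CCC}. We include it because we need its estimates close to maturity.

The number $b(t)$ depends on $t$ and $T$ only through the remaining time $s=T-t$, see (\ref{reduction}) below. Letting $T$ vary, we may thus define for all $s>0$
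\[
c(s):=\log\frac{b(T-s)}{f},\qquad k(s):=-c'(s)=\frac{b'(T-s)}{b(T-s)},
\]
and $c(0):=0$. Note that $(\log b)''(t)=-k'(T-t)$. For $\sigma=0$, the formula in \cite[Proposition~2.4]{KSU} gives $c=c^0$, where
\begin{equation}\label{zero}
e^{c^0(s)}=\frac{\delta}{\rho}\,\frac{1-e^{-\rho s}}{e^{\delta s}-1},\qquad
(c^0)''(s)=\frac{\delta^2}{4\sinh^2(\delta s/2)}-\frac{\rho^2}{4\sinh^2(\rho s/2)}.
\end{equation}
Since $x/\sinh x$ decreases on $(0,\infty)$, the last expression has the sign of $\rho-\delta=2\rho-\mu$. This is the trichotomy described in the introduction. Define the critical volatility by
\[
\sigma_*:=\begin{cases}0&\text{if }\mu\le2\rho,\\ \sqrt{2(\mu-\rho)}+\sqrt{2(\mu-2\rho)}&\text{if }\mu>2\rho.\end{cases}
\]

\begin{theo}\label{main}
Assume (\ref{standing}).
\begin{itemize}
\item[(a)] The boundary is strictly convex. More precisely,
\[
b\,b''>\min\{1,2\rho/\mu\}\,(b')^2\quad\text{on }[0,T).
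\]
Its growth rate satisfies $k(0+)=\infty$ and $\lim_{s\to\infty}k(s)=\delta$.
\item[(b)] If $\sigma\ge\sigma_*$, then $k'<0$ on $(0,\infty)$. Hence $\log b$ is strictly convex for every maturity $T$.
\item[(c)] If $\sigma<\sigma_*$, there is $s_1\in(0,\infty)$ such that $k'<0$ on $(0,s_1)$ and $k'>0$ on $(s_1,\infty)$, and one has $\mu/2<k(s_1)<\delta$. Hence, for $T>s_1$, the function $\log b$ is strictly concave on $[0,T-s_1]$ and strictly convex on $[T-s_1,T)$. For $T\le s_1$, it is strictly convex.
\end{itemize}
\end{theo}

\begin{Rem}
The case of primary interest in \cite{KSU} is $\rho<\mu<r$, in which only the tax keeps the investor from selling. If $\alpha\le1/2$, then $\mu<r\le2\rho$, and (b) applies whatever the volatility. If $\alpha>1/2$, every $\mu\in(2\rho,r)$ leads to (c) for small volatilities. Thus $1/2$ is the largest tax rate for which all underperforming stocks have log-convex boundaries at all maturities.

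For $\mu>r$, where the model describes the realization of losses under a ban on wash sales, case (c) also occurs at moderate tax rates. For example, $\alpha=0.3$, $r=0.03$, and $\mu=0.05$ give $\sigma_*\approx0.367$.
\end{Rem}

\begin{prop}\label{asym}
(i) One has
\[
\lim_{T-t\to\infty}e^{\delta(T-t)}b(t)=\ell:=\frac{\alpha rP_0}{\rho+\sigma^2/2}.
\]
If $\sigma\ge\sigma_*$, then $b(t)>\ell e^{-\delta(T-t)}$ for all $t<T$. If $\sigma<\sigma_*$, then $b(t)<\ell e^{-\delta(T-t)}$ whenever $T-t\ge s_1$.

(ii) Let $\mu>2\rho$, and keep all parameters except $\sigma$ fixed. Then $s_1\to0$ for $\sigma\downarrow0$, and $s_1\to\infty$ for $\sigma\uparrow\sigma_*$.
\end{prop}

Part (i) gives the critical volatility a second meaning. The explicit test ``sell if $X_t\le\ell e^{-\delta(T-t)}$'' never recommends a premature sale, at any horizon, if and only if $\sigma\ge\sigma_*$. Part (ii) links the theorem to (\ref{zero}). A small volatility bends the concave function $c^0$ only close to maturity, and the convex piece takes over the whole half-line as $\sigma$ approaches $\sigma_*$.

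\section{Method of solution}\label{sec:method}

A change of the time unit multiplies $r,\rho,\mu,\delta,\sigma^2$, and $k$ by the same factor and leaves the assertions unchanged. Except in the proof of Proposition~\ref{asym}(ii), we therefore assume $\sigma^2=2$. For $\delta>\rho$, the inequality $\sigma\ge\sigma_*$ is equivalent to $\sigma^2/2-\rho\ge\sigma\sqrt{2(\delta-\rho)}$. With our normalization, this gives
\begin{equation}\label{lambda}
\sigma\ge\sigma_*\quad\Longleftrightarrow\quad\delta\le\lambda:=\rho+\tfrac14\big((1-\rho)^+\big)^2.
\end{equation}

Put $\nu:=\mu-1$ and $Y_u:=y+\nu u+\sqrt2B_u$, and define
\[
W(s,y):=\sup_{\tau\le s}\E\Big[\int_0^\tau e^{-\rho u}\big(e^{Y_u}-1\big)\,du\Big].
\]
As in \cite[Section~3]{KSU}, It\^o's formula yields
\begin{equation}\label{reduction}
V(t,x)-G(t,x)=\alpha\rho P_0\,e^{\rho(T-t)}\,W\big(T-t,\log(x/f)\big).
\end{equation}
The continuation region becomes $\D:=\{(s,y):s>0,\ y>c(s)\}$. From now on,
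\[
\tau:=\inf\{u\in[0,s]:Y_u\le c(s-u)\}\wedge s
\]
denotes the optimal stopping time for the starting point $(s,y)$. The function $W$ is convex in $e^y$, so smooth fit implies $W_y(s,c(s)+)=0$. With $L:=\partial_y^2+\nu\partial_y-\rho$, we have
\begin{equation}\label{pde}
W_s=LW+e^y-1\ \text{ in }\D,\qquad W=W_y=0\ \text{ at }y=c(s).
\end{equation}
In particular, $W$ is smooth in $\D$. Its definition gives
\begin{equation}\label{crude}
0\le W(s,y)\le e^{y+\delta s}/\delta,\qquad 0\le W_y(s,y)\le s\,e^{y+\delta s}.
\end{equation}

Differentiating (\ref{pde}) shows that the four functions
\[
h:=W_s,\qquad \Gamma:=W_{yy}-W_y,\qquad H:=h_y-h,\qquad h_s
\]
solve the homogeneous equation $w_s=Lw$ in $\D$. Let $\mathcal H$ be their linear span. Put $g:=1-e^c$, so that $g'=ke^c$.

\begin{lem}\label{rep}
The functions $W,h,\Gamma,H,h_s$ are smooth up to the curve $y=c(s)$, $s>0$. The last four are continuous on $\overline\D\setminus\{(0,0)\}$, are $O(e^y)$ for $y\to\infty$ and bounded $s$, and have the boundary values
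\[
\begin{array}{c|cccc}
&h&\Gamma&H&h_s\\\hline
y=c(s),\ s>0&0&g&gk&gk^2\\
s=0,\ y>0&e^y-1&0&1&\delta e^y+\rho.
\end{array}
\]
Near $s=0$, the function $gk$ is bounded and $k$ is unbounded. Every $w\in\mathcal H$ satisfies
\begin{equation}\label{FK}
w(s,y)=\E\big[e^{-\rho\tau}w(s-\tau,Y_\tau)\big],\qquad(s,y)\in\D,
\end{equation}
and the expectation converges absolutely.
\end{lem}

The lemma is proved together with Proposition~\ref{smooth}. The central object is the following element of $\mathcal H$, which depends on a constant $a$:
\[
\Theta_a:=(\partial_s-a\partial_y)^2W+a(\partial_s-a\partial_y)W=h_s-2aH-ah+a^2\Gamma.
\]
Write $[w]_j(s):=\partial_y^jw(s,c(s))$. For a solution of $w_s=Lw$, differentiation along the boundary gives
\begin{equation}\label{rec}
[w]_{j+2}=[w]_j'+(k-\nu)[w]_{j+1}+\rho[w]_j.
\end{equation}
Let $q:=[W]_3$. Differentiating $[W]_2=g$ gives $[h]_2=g'+kq$, and differentiating $[h]_1=gk$ gives $[h_s]_1=(gk)'+k[h]_2$. Hence
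\begin{equation}\label{traces}
[\Gamma]_1=q-g,\qquad[H]_1=g'+k(q-g),\qquad[h_s]_1=gk'+2g'k+k^2q.
\end{equation}
Together with Lemma~\ref{rep}, this yields
\begin{align}
[\Theta_a]_0&=g\,(k-a)^2,\label{T0}\\
[\Theta_a]_1&=gk'+(k-a)(2g'+ag)+(k-a)^2q,\label{T1}\\
\Theta_a(0,y)&=(\delta-a)(e^y-1)+\mu-2a,\qquad y>0.\label{Tinit}
\end{align}
For every constant $M$, the solution $\Theta_a-Mh$ is thus nonnegative on the free boundary and monotone on the initial line. So its boundary values change sign at most twice, whatever the shape of $c$. On the other hand, $a$ and $M$ can be chosen such that it has a zero of order at least three at a given point of the free boundary. Comparing these two facts will give a differential inequality for $k$.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes positive constants that may change from line to line.

\subsection{Proof of Proposition~\ref{smooth} and Lemma~\ref{rep}}

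Throughout this subsection, $s$ ranges over an arbitrary bounded interval.

\medskip\noindent\emph{Step 1 (the time derivative):} For the horizon $s+\eps$, use the stopping time $\tau+\eps1_{\{\tau=s\}}$. For the horizon $s-\eps$, use $\tau\wedge(s-\eps)$. The first choice bounds $W_s$ from below and the second one from above. For $\eps\downarrow0$, we obtain
\begin{equation}\label{hformula}
h(s,y)=e^{-\rho s}\,\E\big[(e^{Y_s}-1)1_{\{\tau=s\}}\big]>0\quad\text{in }\D.
\end{equation}
On $\{\tau=s\}$, the process $U:=Y-c(s)$ stays nonnegative. The function $e^z-e^{-\mu z}$ vanishes at $0$ and dominates $e^z-1$ for $z\ge0$, and $e^{-\mu u}(e^{U_u}-e^{-\mu U_u})$ is a martingale. Stopping it when $U$ hits zero gives
\begin{equation}\label{hbound}
0<h(s,c(s)+z)\le e^{\delta s}\big(e^z-e^{-\mu z}\big),\qquad z>0.
\end{equation}

\noindent\emph{Step 2 (the boundary near maturity):} By (\ref{pde}),
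\begin{equation}\label{ode}
W_{yy}+\nu W_y=h+\rho W+1-e^y\ge1-e^y\quad\text{in }\D.
\end{equation}
Thus $W_{yy}(s,c(s)+)=g(s)$, and two integrations give
\begin{equation}\label{nondeg}
W(s,y)\ge\tfrac12e^{-|\nu|}(1-e^y)(y-c(s))^2,\qquad c(s)\le y\le\min\{0,c(s)+1\}.
\end{equation}
Since $W(s,c(s)/2)\le W(s,0)\le Cs^{3/2}$, it follows that $c(s)\ge-C\sqrt s$. Conversely, start at $y=-\sqrt s/10$, and stop at $s/2$ if $Y_{s/2}\le0$ and at $s$ otherwise. For $s\downarrow0$, the expected payoff divided by $s^{3/2}$ converges to $\frac12\big(\E(B_1-\frac1{10})^+-\frac1{10}\big)>0$. Hence
\begin{equation}\label{sqrt}
-C\sqrt s\le c(s)\le-\sqrt s/10\quad\text{for small }s.
\end{equation}
In particular, $g>0$ on $(0,\infty)$.

\medskip\noindent\emph{Step 3 (smoothness):} Let $0<s'<s$ be close to each other. Integrating (\ref{hbound}) in time gives $W(s,c(s'))\le C(s-s')(c(s')-c(s))$. By (\ref{nondeg}), we get $c(s')-c(s)\le C(s-s')/g(s')$. So $c$ is locally Lipschitz on $(0,\infty)$, and $gk\le C$ almost everywhere. The function $\tilde h(s,z):=h(s,c(s)+z)$ vanishes continuously at $z=0$ and solves
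\[
\tilde h_s=\tilde h_{zz}+(\nu-k)\tilde h_z-\rho\tilde h.
\]
We apply the local $L^p$ and Schauder theory up to the boundary \cite[Chapter~IV]{LSU}. If $k$ is bounded, then $\tilde h_z$ is H\"older continuous up to $z=0$. If $k\in C^\beta$ with $2\beta\notin\mathbb N$, then $\tilde h$ is of class $C^{1+\beta}$ in $s$ and $C^{2+2\beta}$ in $z$, and $\tilde h_z(\cdot,0)\in C^{\beta+1/2}$. The local norms are controlled by those of $k$ and by the supremum of $\tilde h$ on a larger set.

Smooth fit at $s'$ gives $W_y(s,c(s'))=\int_{s'}^sh_y(u,c(s'))\,du$. Divide by $s-s'$ and let $s'\uparrow s$. At each point where $c$ is differentiable, we find
\begin{equation}\label{stefan}
g(s)k(s)=\tilde h_z(s,0).
\end{equation}
So $k$ is H\"older continuous, and each application of the Schauder estimate and (\ref{stefan}) gains half a derivative. Hence $c$ and $\tilde h$ are smooth. Reading (\ref{ode}) as an ordinary differential equation with zero initial data at $c(s)$, we see that $W$ is smooth up to the boundary as well. Hopf's lemma and (\ref{stefan}) give $k>0$. This proves Proposition~\ref{smooth}. By (\ref{sqrt}), $k$ is unbounded near $0$.

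\medskip\noindent\emph{Step 4 (boundary values and the corner):} By (\ref{hformula}), $h$ attains the initial values $e^y-1$ continuously for $y>0$. Local estimates and (\ref{hbound}) show that $h$ is smooth up to this half-line and that its derivatives are $O(e^y)$ away from the origin. The table now follows from (\ref{stefan}), from the derivative of the identity $h(s,c(s))=0$, from $h_s=Lh$, and from
\[
\Gamma=h+\rho W+1-e^y-\mu W_y
\]
together with (\ref{crude}). The last formula also shows that $\Gamma$ is bounded near the origin. We claim that, near the origin,
\begin{equation}\label{corner}
|h_y|\le C,\qquad|h_s|\le C/(\sqrt s+|y|)\qquad\text{in }\D.
\end{equation}
Put $\eps:=\max\{\sqrt s,y\}$, which is comparable to $\sqrt s+|y|$ by (\ref{sqrt}). By (\ref{hbound}), the rescaled functions $(u,x)\mapsto h(\eps^2u,\eps x)/\eps$ are locally bounded, uniformly in $\eps$. If $\eps=y$, use the estimates up to the initial line on $[0,1]\times[1/2,2]$. If $\eps=\sqrt s$, note that on $[1/4,1]$ the rescaled boundary $c(\eps^2u)/\eps$ is uniformly Lipschitz and $g(\eps^2u)/\eps$ is bounded away from $0$ and $\infty$. The estimates of Step~3 are therefore uniform in $\eps$. In both cases, scaling back gives (\ref{corner}).

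\medskip\noindent\emph{Step 5 (the representation):} Let $w$ be one of $h,\Gamma,H,h_s$, and fix $(s,y)\in\D$. For small $\eps$, let $\tau_\eps$ be the first time at which $(s-u,Y_u)$ enters $[0,\eps^2]\times[-\eps,\eps]$. By Step~4, the process $e^{-\rho u}w(s-u,Y_u)$ stopped at $\tau\wedge\tau_\eps$ is a martingale, and
\begin{equation}\label{error}
\big|w(s,y)-\E\big[e^{-\rho\tau}w(s-\tau,Y_\tau)1_{\{\tau<\tau_\eps\}}\big]\big|\le C\eps^{-1}\PP(\tau_\eps\le\tau).
\end{equation}
The event $\{\tau_\eps\le\tau\}$ is contained in $A_\eps:=\{Y_{s-u}\ge-C\sqrt u\text{ for all }u\in[\eps^2,s]\}$. On $\{\tau_\eps\le\tau\}$, the conditional probability of $|Y_s|\le2\eps$ given the past at $\tau_\eps$ is bounded away from zero. Thus
\[
\PP(\tau_\eps\le\tau)\le C\,\PP(A_\eps,\ |Y_s|\le2\eps)\le C\eps\sup_{|x|\le2\eps}\PP(A_\eps\mid Y_s=x).
\]
The supremum is at most the probability that a Brownian bridge from $0$ to $0$ stays above $-C\sqrt u$ on $[\eps^2,s]$. By the law of the iterated logarithm, this tends to zero. So the right-hand side of (\ref{error}) vanishes for $\eps\downarrow0$. The boundary values of $w$ are nonnegative, and monotone convergence gives (\ref{FK}). By linearity, it holds on $\mathcal H$.\qed

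\subsection{Proof of Theorem~\ref{main}}

We first relate sign changes to derivatives at the boundary. Then we show that $k$ has one of the two shapes in the theorem. Finally, we decide which shape occurs.

\subsubsection{Sign changes and zeros at the boundary}

Fix $0\le\us<s_0$ and $w\in\mathcal H$. Starting at time $s_0$, the process $(s_0-u,Y_u)$ leaves $\D\cap\{s>\us\}$ either through the \emph{side} $\{(s,c(s)):\us<s<s_0\}$ or through the \emph{base} $\{\us\}\times[c(\us),\infty)$. Since $c$ is strictly decreasing, the exit point is determined by its second coordinate $\xi\in(c(s_0),\infty)$. Let $\varphi(\xi)$ be the value of $w$ at this point. By (\ref{FK}) and the Markov property, $w$ is the expected discounted value of $\varphi$ at the exit point.

We say that $w$ has \emph{type $N$ on $(\us,s_0]$} if $(c(s_0),\infty)$ splits into consecutive intervals $I_1,\dots,I_N$ such that $I_1$ contains the whole side and $(-1)^{j-1}\varphi$ is nonnegative and not almost everywhere zero on $I_j$. In this case, $w=w_1-w_2+\dots\pm w_N$, where $w_j$ is the expected discounted value of $|\varphi|1_{I_j}$ at the exit point. For $j\ge2$, the solution $w_j$ vanishes on the side and is therefore smooth up to it, including at time $s_0$. If no base is mentioned, we take $\us=0$.

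\begin{lem}\label{det}
Let $w$ have type $N$ on $(\us,s_0]$, and let $1\le j_1<\dots<j_n\le N$. Then
\[
\Delta(y_1,\dots,y_n):=\det\big(w_{j_l}(s_0,y_i)\big)_{i,l=1}^n>0\quad\text{for }c(s_0)<y_1<\dots<y_n.
\]
For $y_i=c(s_0)+iz$ and small $z>0$, one has $\Delta\ge z^{n^2+1/2}/C$.
\end{lem}

\begin{proof}
Run independent copies $Y^1,\dots,Y^n$ from $y_1,\dots,y_n$, with exit positions $\xi_1,\dots,\xi_n$. The discount factor is a function of the exit position. Thus $\Delta=\E\det(\psi_l(\xi_i))$ with functions $\psi_l\ge0$ that vanish outside $I_{j_l}$. If two paths meet before either has exited, interchange them after the first such meeting. This preserves the joint law and reverses the sign of the determinant, so this event contributes zero. On its complement, $\xi_1\le\dots\le\xi_n$, and only the diagonal term of the determinant can be nonzero. Hence
\begin{equation}\label{KMformula}
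\Delta=\E\Big[\prod_{i=1}^n\psi_i(\xi_i)\,1_{\{\text{no meeting}\}}\Big].
\end{equation}
The function $\varphi$ has at most one discontinuity, so each $\psi_i$ is positive on some open interval. By the support theorem for Brownian motion, the paths exit through these ordered intervals without meeting with positive probability. Thus $\Delta>0$.

For small fixed $u_0>0$, the same argument shows that the corresponding determinant at time $s_0-u_0$ is positive. It is also continuous. Let $K$ be a closed ball in the chamber $\{0<x_1<\dots<x_n\}$. By (\ref{KMformula}) and the Markov property, $\Delta\ge p(z)/C$, where $p(z)$ is the probability that $(Y^i_u-c(s_0-u))_{i\le n}$ stays in the chamber on $[0,u_0]$ and ends in $K$.

Let $p_0(z)$ be the same probability for the process without drift. By the reflection principle (cf.\ \cite{Gra}), its killed transition density from $(z,2z,\dots,nz)$ to $x$ is
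\[
(4\pi u_0)^{-n/2}\exp\Big(-\sum_{i=1}^n\frac{i^2z^2+x_i^2}{4u_0}\Big)\det\Big(2\sinh\frac{izx_l}{2u_0}\Big)_{i,l}.
\]
The leading term of the last determinant is a positive multiple of
\[
z^{n^2}\det(i^{2l-1})_{i,l}\,\det(x_i^{2l-1})_{i,l}.
\]
So $p_0(z)\ge z^{n^2}/C$. The drift is deterministic and bounded on $[0,u_0]$. Girsanov's theorem and H\"older's inequality thus give $p(z)\ge p_0(z)^{1+1/(2n^2)}/C$, which proves the claim.
\end{proof}

\begin{lem}\label{sign}
Let $w\in\mathcal H$ have type $N$ on $(\us,s_0]$. At time $s_0$, the following holds.
\begin{itemize}
\item[(i)] If $N=1$ and $[w]_0=0$, then $[w]_1>0$.
\item[(ii)] If $N\le2$ and $[w]_0=[w]_1=[w]_2=0$, then $[w]_3<0$.
\item[(iii)] If $N\le3$ and $[w]_0=\dots=[w]_4=0$, then $[w]_5>0$.
\item[(iv)] If $N\le3$, there are no points $c(s_0)<y_1<y_2<y_3$ at which $w(s_0,\cdot)$ has the strict signs $-,+,-$.
\end{itemize}
\end{lem}

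\begin{proof}
In (i)--(iii), determinants are evaluated at $y_i=c(s_0)+iz$. Lemma~\ref{det} with $n=1$ gives (i). It also gives $[w_j]_1>0$ for $j\ge2$.

In (ii), the case $N=1$ is excluded by (i). For $N=2$, Taylor expansion gives
\[
\det(w_1,w_2)=\det(w,w_2)=-[w]_3[w_2]_1\,z^4+O(z^5).
\]
This is at least $z^{9/2}/C$, so $[w]_3<0$.

In (iii), the cases $N\le2$ are excluded by (ii). For $N=3$, subtract from $w_3$ a constant multiple of $w_2$ such that the difference $v$ satisfies $[v]_1(s_0)=0$. As $v$ vanishes on the side, (\ref{rec}) gives $[v]_2(s_0)=0$. Then
\begin{align*}
\det(w_2,w_3)&=\det(w_2,v)=[w_2]_1[v]_3\,z^4+O(z^5),\\
\det(w_1,w_2,w_3)&=\det(w_2,v,w)=[w_2]_1[v]_3[w]_5\,z^9+O(z^{10}).
\end{align*}
Lemma~\ref{det} yields first $[v]_3>0$ and then $[w]_5>0$.

Assertion (iv) is clear for $N=1$. For $N=2$, the signs $-,+$ would make $\det(w,w_2)$ negative. For $N=3$, expand $\det(w,w_2,w_3)$ along the first column. The three minors are positive, so the signs $-,+,-$ would make the determinant negative. Both conclusions contradict Lemma~\ref{det}.
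\end{proof}

Since $k$ is unbounded near $0$, the function (\ref{T0}) does not vanish identically on any interval $(0,s_0)$. By (\ref{Tinit}) and Lemma~\ref{rep}, we conclude that, for every $s_0>0$,
\begin{equation}\label{types}
\Theta_a-Mh\ \text{ has type at most $3$, and at most $2$ if }a+M\ge\delta.
\end{equation}

\subsubsection{Convexity of the boundary}

\emph{Step 1 (a differential inequality):} Put $m:=k'/k$. We show that
\begin{equation}\label{key}
m'<-m\,(k+2g'/g)\quad\text{wherever}\quad k+m\ge\delta.
\end{equation}
Let $s_0$ be such a point, $a:=k(s_0)$, $M:=m(s_0)$, and $w:=\Theta_a-Mh$. By (\ref{T0}) and (\ref{T1}),
\[
[w]_0=g(k-a)^2,\qquad[w]_1=gk(m-M)+(k-a)(2g'+ag)+(k-a)^2q.
\]
At $s_0$, we thus have $[w]_0=[w]_0'=[w]_1=0$. Now (\ref{rec}) gives $[w]_2=0$ and
\[
[w]_3=[w]_1'=gk\big(m'+m(k+2g'/g)\big).
\]
By (\ref{types}) and Lemma~\ref{sign}(ii), this is negative.

\medskip\noindent\emph{Step 2 (an upper bound for $k'$):} Consider the relatively closed subset of $(0,\infty)$ on which $m\ge0$ and $k+m\ge\delta$. At each of its points, (\ref{key}) gives $m'<0$ and $(k+m)'=km+m'<0$. So the set contains a left neighborhood of each of its points. If it were nonempty, it would contain an interval $(0,s_0]$. Then $k$ would be nondecreasing, hence bounded, near $0$, contrary to Lemma~\ref{rep}. The set is therefore empty, which means that
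\begin{equation}\label{logistic}
k'<k\,(\delta-k)^+\quad\text{on }(0,\infty).
\end{equation}
In particular, $k'<0$ wherever $k\ge\delta$. As $k$ is unbounded near $0$, there is $s_\delta\in(0,\infty]$ such that $k>\delta$ on $(0,s_\delta)$ and $k<\delta$ on $(s_\delta,\infty)$. Moreover, $k(0+)=\infty$.

\medskip\noindent\emph{Step 3 (a lower bound for $k$):} We claim that
\begin{equation}\label{lower}
k>a_0:=\min\{\delta,\mu/2\}\quad\text{on }(0,\infty).
\end{equation}
Otherwise, there is a first time with $k=a_0$. At this time, $[\Theta_{a_0}]_0=0$ and $[\Theta_{a_0}]_1=gk'\le0$. But $\Theta_{a_0}$ has type $1$ by (\ref{T0}) and (\ref{Tinit}), so this contradicts Lemma~\ref{sign}(i).

From (\ref{logistic}) and (\ref{lower}), we get $k'/k^2<\delta/a_0-1=(1-2\rho/\mu)^+$. Since $bb''/(b')^2=1-k'/k^2$, the inequality in (a) follows.

\medskip\noindent\emph{Step 4 (the exponential rate):} The function
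\begin{equation}\label{gamma}
\gamma(s):=c(s)+\delta s\quad\text{is bounded on }[0,\infty).
\end{equation}
Indeed, holding the stock until maturity has a positive expected payoff for $y>c^0(s)$. So $c\le c^0$, and (\ref{zero}) bounds $\gamma$ from above. If $c(s)>-2$, then $\gamma(s)>-2$. If $c(s)\le-2$, then (\ref{nondeg}) and (\ref{crude}) give
\[
\tfrac12e^{-|\nu|}(1-e^{-1})\le W(s,c(s)+1)\le e^{\gamma(s)+1}/\delta.
\]

\subsubsection{Uniqueness of the inflection point}

If $s_\delta=\infty$, then $k'<0$ everywhere by (\ref{logistic}). The other case is described by the next lemma.

\begin{lem}\label{unimodal}
If $s_\delta<\infty$, there is $s_1\in(s_\delta,\infty)$ such that $k'<0$ on $(0,s_1)$ and $k'>0$ on $(s_1,\infty)$.
\end{lem}

\begin{proof}
If $k'$ were negative everywhere, $\gamma'=\delta-k$ would eventually exceed a positive constant, contrary to (\ref{gamma}). So $k'$ has a first zero $s_1$, and $s_1>s_\delta$ by (\ref{logistic}). Put $a:=k(s_1)$ and $\Theta:=\Theta_a$.

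\medskip\noindent\emph{Step 1 (the zero is simple):} Clearly, $k''(s_1)\ge0$. Suppose that $k''(s_1)=0$. Then $k'''(s_1)\le0$, because $k'<0$ to the left of $s_1$. With $u:=s-s_1$ and $A:=g(s_1)k'''(s_1)$, equations (\ref{T0}) and (\ref{T1}) give $[\Theta]_0=O(u^6)$ and $[\Theta]_1=Au^2/2+O(u^3)$. These are Taylor expansions of smooth functions, so (\ref{rec}) yields successively
\[
[\Theta]_2=O(u^2),\quad[\Theta]_3=Au+O(u^2),\quad[\Theta]_4=O(u),\quad[\Theta]_5=A+O(u).
\]
As $A\le0$, this contradicts (\ref{types}) and Lemma~\ref{sign}(iii). Hence $k''(s_1)>0$.

\medskip\noindent\emph{Step 2 (two monotone ratios):} At $s_1$, we now have $[\Theta]_0=[\Theta]_1=[\Theta]_2=0$ and $[\Theta]_3=gk''>0$. So $R:=\Theta(s_1,\cdot)/h(s_1,\cdot)$ is positive near $c(s_1)$ and tends to zero there. For any $M>0$, the function $\Theta-Mh$ is thus negative near $c(s_1)$ at time $s_1$. By (\ref{types}) and Lemma~\ref{sign}(iv), $R$ cannot fall below $M$ once it has exceeded $M$. It follows that $R$ is positive and nondecreasing.

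Next, $\Gamma-h$ has type $2$, with $w_1=\Gamma$ and $w_2=h$. By Lemma~\ref{det}, the ratio $\Gamma(s_1,\cdot)/h(s_1,\cdot)$ is decreasing.

\medskip\noindent\emph{Step 3 (there is no second zero):} Suppose that $k'$ has a zero in $(s_1,\infty)$, and let $s_2$ be the first one. Then $k'>0$ on $(s_1,s_2)$, $k''(s_2)\le0$, and $d:=k(s_2)-a>0$. Define
\[
w:=d^2\Gamma+Mh-\Theta,
\]
where the constant $M$ is chosen such that $[w]_1(s_2)=0$. The function $[w]_0=g\,(d^2-(k-a)^2)$ is positive on $[s_1,s_2)$, and $w(s_1,\cdot)/h(s_1,\cdot)$ is decreasing by Step~2. So $w$ has type at most $2$ on $(s_1,s_2]$.

At $s_2$, we have $[w]_0=[w]_0'=[w]_1=0$, hence $[w]_2=0$ and $[w]_3=[w]_1'$. Write $g'/g=k\kappa$ with $\kappa:=e^c/(1-e^c)$, and note that $\kappa'<0$. By (\ref{traces}) and (\ref{T1}),
\[
\frac{[w]_1}{g}=\big(d^2-(k-a)^2\big)\frac qg-d^2+Mk-k'-(k-a)(a+2k\kappa).
\]
Differentiate at $s_2$, where $k'=0$ and $k-a=d$. This gives
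\[
[w]_3=g\,(-k''-2dk\kappa')>0,
\]
in contradiction to Lemma~\ref{sign}(ii).
\end{proof}

In both cases, $k$ is eventually monotone. By (\ref{gamma}), its limit is $\delta$. This completes the proof of (a). In the situation of Lemma~\ref{unimodal}, (\ref{lower}) and $k(s_1)<\delta$ also give $\mu/2<k(s_1)<\delta$.

\subsubsection{The critical volatility}

By (\ref{lambda}), it remains to show that $s_\delta=\infty$ if and only if $\delta\le\lambda$. For fixed $s$, put $a:=k(s)$ and $Z:=H-a\Gamma$. This solution equals $g(k-a)$ on the free boundary and $1$ on the initial line. By (\ref{traces}),
\begin{equation}\label{flux}
\lim_{z\downarrow0}\frac{Z(s,c(s)+z)}{z}=g'(s)=k(s)e^{\gamma(s)}e^{-\delta s}.
\end{equation}
For $s\to\infty$, the factor $k(s)e^{\gamma(s)}$ stays between two positive constants. We compare (\ref{flux}) with the probability that a stock starting at $y=c(s)+z$ is kept for a long time. Below, the constants $C$ do not depend on $s$ and $z$.

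\medskip\noindent\emph{Case 1: $s_\delta=\infty$.} Since $k$ decreases, the boundary values of $Z$ on $(0,s]$ are nonnegative. So (\ref{FK}) gives $Z(s,c(s)+z)\ge e^{-\rho s}\PP(\tau=s)$. By convexity, $c(s-u)\le c(s)(s-u)/s$. Hence $\PP(\tau=s)\ge\PP(\zeta>s)$, where $\zeta$ is the first zero of
\[
z+\eta u+\sqrt2B_u,\qquad\eta:=\nu+c(s)/s.
\]
The time $\zeta$ has the density $z(4\pi u^3)^{-1/2}e^{-(z+\eta u)^2/(4u)}$ on $(0,\infty)$, and $\PP(\zeta=\infty)=1-e^{-\eta^+z}$. Keeping only the events $\{\zeta=\infty\}$ and $\{s<\zeta<s+1\}$, we obtain
\[
g'(s)\ge e^{-\rho s}\Big(\eta^++\frac{e^{-\eta^2(s+1)/4}}{\sqrt{4\pi(s+1)^3}}\Big).
\]
For $s\to\infty$, one has $\eta\to\nu-\delta=\rho-1$. Compare the exponential rates, using the first summand if $\rho>1$ and the second one if $\rho\le1$. This gives $\delta\le\lambda$.

\medskip\noindent\emph{Case 2: $s_\delta<\infty$.} We know that $\delta>\mu/2$, i.e., $\delta>\rho$. If $\rho\ge1$, this already means $\delta>\lambda$. Let $\rho<1$, and put $\theta:=(1-\rho)/2$, so that $\lambda=\rho+\theta^2$ and $\delta-\nu=2\theta$. Let $v:=s-s_1>2$.

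By Lemma~\ref{unimodal}, $Z$ is nonpositive on the free boundary between $s_1$ and $s$. By Lemma~\ref{rep}, $\Gamma\ge0$ and $H(s_1,\cdot)$ is bounded, so $Z(s_1,\cdot)\le C$. Therefore
\[
Z(s,c(s)+z)\le Ce^{-\rho v}\,\PP(\tau\ge v).
\]
On $\{\tau\ge v\}$, the process $U=Y-c(s)$ is nonnegative on $[0,1]$, and $U_v\ge c(s_1)-c(s)\ge\delta v-C$ by (\ref{gamma}). The latter inequality implies
\[
\sqrt2(B_v-B_1)\ge2\theta(v-1)-U_1-C.
\]
For $u>0$ and $x\in\mathbb R$, an exponential change of measure and the bound $(4\pi u)^{-1/2}$ for the Gaussian density give
\[
\PP\big(\sqrt2B_u\ge2\theta u-x\big)\le\frac{e^{-\theta^2u+\theta x}}{\theta\sqrt{4\pi u}}.
\]
By the reflection principle, $\E[e^{\theta U_1}1_{\{\min_{[0,1]}U\ge0\}}]\le Cz$ for $z\le1$. Conditioning at time $1$, we arrive at $\PP(\tau\ge v)\le Czv^{-1/2}e^{-\theta^2v}$. Hence
\[
g'(s)\le Cv^{-1/2}e^{-\lambda v}=o(e^{-\lambda s}),\qquad s\to\infty.
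\]
By (\ref{flux}), this forces $\delta>\lambda$. Parts (b) and (c) follow.\qed

\subsection{Proof of Proposition~\ref{asym}}

(i) The function $\gamma$ is bounded, and $\gamma'=\delta-k$. By Theorem~\ref{main}, $\gamma$ is strictly decreasing if $\sigma\ge\sigma_*$, and strictly increasing on $[s_1,\infty)$ otherwise. So it has a limit $\gamma_\infty$, and all assertions follow once we show that $e^{\gamma_\infty}=\delta/(1+\rho)$.

We use a Laplace transform identity for the boundary, of the kind studied by Christensen and Fischer~\cite{CF}. For $\theta>1$, put
\[
\widehat W(s):=\int_{c(s)}^\infty e^{-\theta y}W(s,y)\,dy,\qquad\chi:=(\theta-1)(\theta+\rho)>0.
\]
Integration by parts in (\ref{pde}) gives
\[
\widehat W'=(\chi+\delta\theta)\widehat W+\frac{e^{(1-\theta)c}}{\theta-1}-\frac{e^{-\theta c}}{\theta},\qquad\widehat W(0)=0.
\]
By (\ref{crude}) and (\ref{gamma}), $e^{-(\chi+\delta\theta)s}\widehat W(s)=O(e^{-\chi s})$ for $s\to\infty$. Consequently,
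\[
\theta\int_0^\infty e^{-(\chi+\delta)s+(1-\theta)\gamma(s)}\,ds=\frac{\chi}{\theta+\rho}\int_0^\infty e^{-\chi s-\theta\gamma(s)}\,ds.
\]
For $\theta\downarrow1$, the left-hand side tends to $1/\delta$ and the right-hand side to $e^{-\gamma_\infty}/(1+\rho)$.

\medskip\noindent(ii) We return to the original time unit and indicate the volatility by a superscript. Fix $s>0$. For $\sigma,\sigma'\ge0$, the difference $|W^\sigma(s,y)-W^{\sigma'}(s,y)|$ is at most $\E\int_0^s|e^{Y_u^\sigma}-e^{Y_u^{\sigma'}}|\,du$. So $W^\sigma(s,\cdot)\to W^{\sigma'}(s,\cdot)$ locally uniformly for $\sigma\to\sigma'$. This implies $\limsup c^\sigma(s)\le c^{\sigma'}(s)$.

Suppose that $c^\sigma(s)<y_1<y_2<c^{\sigma'}(s)$ along a sequence of positive $\sigma\to\sigma'$. Then $y_2<0$, and (\ref{ode}) reads
\[
\tfrac12\sigma^2W^\sigma_{yy}+(\mu-\tfrac12\sigma^2)W^\sigma_y\ge1-e^{y_2}>0\quad\text{on }(y_1,y_2).
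\]
But $W^\sigma(s,\cdot)\to0$ uniformly on this interval, so the left-hand side tends to zero in the sense of distributions. This contradiction shows that $\sigma\mapsto c^\sigma(s)$ is continuous on $[0,\infty)$.

If $s_1\ge\eps>0$ along a sequence $\sigma\downarrow0$, then $c^0$ is convex on $(0,\eps)$ as a limit of convex functions. For $\mu>2\rho$, this contradicts (\ref{zero}). If $s_1\le S<\infty$ along a sequence $\sigma\uparrow\sigma_*$, then $\gamma^{\sigma_*}$ is nondecreasing on $[S,\infty)$ as a limit of increasing functions. This contradicts the strict decrease of $\gamma^{\sigma_*}$ noted in (i).\qed

\end{document}
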